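\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\real{\mathbb{R}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\F{\mathcal{F}}
\def\pdata{P_{\text{data}}}

\title{Responsible AI (RAI) Games and Simultaneous Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Responsible AI (RAI) game scores a predictor by its largest loss over a set of reweightings of the data. Gupta, Zhai, Suggala and Ravikumar bounded the generalization gap of this score for one fixed set defined by $m$ divergence constraints. Their bound has complexity term $m\log n$ and needs several assumptions on dual variables. We prove a bound that holds simultaneously for all sets that constrain the joint law of the weight and a group label with $K$ values. It does not depend on $m$, and assumes neither convexity nor bounded losses nor anything about dual variables. With probability $1-2e^{-t}$, every such gap is at most the variation of the population risk over a KL ball of radius $(\sqrt{\kappa}+\sqrt t)^2/n$, where $\kappa=\frac K2\log(1+n/K)+3K$. The same radius gives simultaneous finite-sample confidence intervals. The constant $\frac12$ is exact: no estimator has the simultaneous guarantee with a smaller one. The order $K\log(n/K)$ is necessary for every estimator even for a single set known in advance.
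\end{abstract}

\section{Introduction}
A model that makes decisions about people is often required to do well on minority groups, on the tail of the data, and under shifts of the population. \citet{gupta} express such requirements as \emph{RAI games}, in which an adversary reweights the data within an uncertainty set. Requirements are combined by taking intersections, unions and convex combinations of these sets. Their generalization theorem concerns a set $W$, fixed in advance, that is defined by $m$ convex differentiable constraints. For a fixed hypothesis $h$, with probability $1-2e^{-t}$, it gives
\begin{equation}\label{eq:old}
|R_W(h)-\widehat R_W(h)|\le 10\,n^{-1/2}G\sqrt{t+m\log(nL)},
\end{equation}
where $G$ and $L$ are the range and Lipschitz constant of the dual objective. The theorem assumes bounded losses, dual minimizers in a fixed compact set, and multipliers bounded away from zero. Its authors ask for sharper bounds under weaker assumptions.

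Must each added requirement cost more data? And what can be said when the set is a union, involves groups, or is chosen after seeing the data? We show that one price covers all of these cases together, and we determine that price. We measure the gap by how far the population risk can move within a KL ball around the data distribution. This benchmark depends on the distribution at hand, and at radius $t/n$ it is the classical two-point lower bound. With $K$ groups, enlarging the radius to about $\big(\sqrt t+\sqrt{(K/2)\log(n/K)}\big)^2/n$ turns it into an upper bound for all uncertainty sets at once (Theorem~\ref{thm:main}). In the setting of \eqref{eq:old}, this removes $m$, $L$ and the lower bound on the multipliers, and replaces the range $G$ in the leading term by a standard deviation (Corollary~\ref{cor:dual}).

The proof does not use duality. We place the empirical distribution, in the stochastic order, between two distributions whose KL divergence from the truth has an explicit exponential moment bound. For the converse, we show that RAI risks can locally reproduce a minimum of expectations of arbitrary increasing functions. This gives lower bounds for all estimators, with the exact constant for simultaneous estimation (Theorem~\ref{thm:exact}) and the exact order for a single set (Theorem~\ref{thm:single}). Without groups, the cost of combining arbitrarily many constraints is therefore $\Theta(\log n)$.

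\section{Problem Setup and Background}
Let $z_1,\dots,z_n$ be i.i.d.\ from a distribution $\pdata$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Each point has a known group label $A(z)\in[K]$; the setting of \eqref{eq:old} is $K=1$. A hypothesis $h$ has a measurable loss $\ell_h:\mathcal Z\to[0,\infty)$. We write $P_h$ for the law of $(A(z),\ell_h(z))$ on $[K]\times\real_+$ and $\widehat P_h$ for its empirical version. We abbreviate $\E_Q[f]$ to $Qf$. Logarithms are natural, and estimators may be randomized.

\subsection{Related Work}
\textbf{Distributionally Robust Optimization (DRO).} \citet{dn} give minimax rates for Cressie--Read balls, and \citet{levy} bound the bias for CVaR and $\chi^2$ balls. \citet{li} treats a general divergence and bounded losses. That work shows that distribution-free rates exist for superlinear divergences and fail for sublinear ones, obtains optimal rates for the common divergences, and gives an instance-dependent bound in the sublinear case. \citet{arw} determine, up to logarithms, the sample complexity of learning VC classes under Cressie--Read balls. Each of these results concerns one divergence chosen in advance.

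\textbf{Many risks at once.} Convergence of the empirical distribution function controls all risks that are Lipschitz or H\"older in a suitable metric \citep{leqi,prashanth}. A confidence band for it bounds every monotone risk \citep{snell,liang}. We take the use of monotonicity from this literature. In place of a band we use a single KL budget shared by all quantiles, which is what lets the bound meet a lower bound.

\textbf{Local moduli and empirical likelihood.} Moduli of continuity were used as statistical benchmarks by \citet{donoho} and localized by \citet{cai}. \citet{compton} study when such benchmarks can be attained in location estimation. Our confidence intervals are empirical likelihood intervals \citep{owen}. Asymptotic guarantees for optimal values appear in \citep{dgn}, and finite-sample guarantees for CVaR in \citep{akj}.

\textbf{Isotonic estimation.} The two distributions in our proof are Grenander estimators \citep{grenander}. \citet{gp} showed that, for uniform data, $n$ times the squared $L_2$ error of this estimator is asymptotic to $\log n$. That is the source of our logarithm and its constant. Like them and \citet{soloff}, we use the cycle representation of convex minorants. The proof of Theorem~\ref{thm:single} uses the soft covering argument of \citet{wyner}.

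\section{RAI Games}
We extend the definition of \citep{gupta} so that sets involving groups and sets involving divergences have the same form.

\begin{definition}[RAI Risks]\label{def:rai}
An uncertainty set $W$ is any collection of laws of pairs $(A,r)$ on $[K]\times\real_+$ with $\E r=1$, such that every law on $[K]$ is the first marginal of some member. For a law $Q$ on $[K]\times\real_+$, let
\[
R_W(Q)=\sup\big\{\E[rV]:\ (A,V)\sim Q,\ \mathrm{law}(A,r)\in W\big\},
\]
where the supremum is over random triples $(A,V,r)$. The population and empirical RAI risks of $h$ are $R_W(h)=R_W(P_h)$ and $\widehat R_W(h)=R_W(\widehat P_h)$.
\end{definition}

The main example is a set of \emph{convex constraints}
\begin{equation}\label{eq:convex}
\E\, g_i(A,r)\le c_i\quad(i\in[m]),\qquad g_i(k,\cdot)\text{ convex},\quad g_i(k,1)\le c_i .
\end{equation}
For $K=1$ these are the intersections of divergence balls considered in \eqref{eq:old}. Table~\ref{tab} lists further examples. For all of them, and for their unions, intersections and convex combinations, replacing $r$ by $\E[r\mid A,V]$ preserves feasibility and the objective. Thus $r$ can be taken to be a function of the data point, and we recover the risks of \citep{gupta}, with sample weights $w_i=r(z_i)/n$.

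\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Name & Condition on $(A,r)$\\
\midrule
Average loss & $r=1$\\
$\alpha$-CVaR & $r\le1/\alpha$\\
$f$-divergence DRO & $\E f(r)\le\rho$\\
Group DRO & $r$ is a function of $A$\\
Group DRO $\cap\ \chi^2$ & $r$ is a function of $A$, and $\E(r-1)^2\le\rho$\\
Worst-group CVaR & $r\le \I[A=k]/(\alpha\,\P(A=k))$ for some $k$\\
\bottomrule
\end{tabular}
\caption{Some uncertainty sets covered by Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

An RAI game minimizes $\widehat R_W(h)$ over a class $H$. Ensembles need no separate treatment. A majority vote is itself a hypothesis, and a randomized ensemble $\pi$ has the RAI risk of the loss $\E_{h\sim\pi}\ell_h$.

\section{Generalization Guarantees}
This section introduces the benchmark, and then gives the upper and lower bounds. Proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Population RAI Games}
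Write $Q\preceq Q'$ if there is a triple $(A,V,V')$ with $(A,V)\sim Q$, $(A,V')\sim Q'$ and $V\le V'$. Our upper bound uses only the following property of RAI risks.

\begin{proposition}[Monotonicity]\label{prop:mono}
If $Q\preceq Q'$, then $R_W(Q)\le R_W(Q')$ for every $W$.
\end{proposition}

When $R_W(P)<\infty$, define the \emph{local modulus}
\[
\omega_W(P,\delta)=\sup\big\{|R_W(Q)-R_W(P)|:\ \KL(Q\|P)\le\delta\big\}.
\]
The standard two-point argument shows that it limits every estimator near $P$.

\begin{proposition}[Two-point bound]\label{prop:two}
Let $\KL(Q\|P)\le t/n$. Under at least one of $P$ and $Q$, any estimator of $R_W$ from $n$ samples has error at least $\frac12|R_W(Q)-R_W(P)|$ with probability at least $e^{-t}/4$.
\end{proposition}

\subsection{Simultaneous Guarantees}
Set
\[
\kappa_n=\frac K2\log\Big(1+\frac nK\Big)+3K,\qquad \delta_n(t)=\frac{(\sqrt{\kappa_n}+\sqrt t)^2}{n}.
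\]

\begin{theorem}\label{thm:main}
Fix any $\pdata$, $h$, $n\ge1$ and $t>0$. With probability at least $1-2e^{-t}$, both of the following hold.
\begin{enumerate}
\item[(a)] There are laws $Q^-,Q^+$ with $\KL(Q^\pm\|P_h)\le\delta_n(t)$ such that $R_W(Q^-)\le\widehat R_W(h)\le R_W(Q^+)$ for all $W$. In particular,
\[
|R_W(h)-\widehat R_W(h)|\le\omega_W\big(P_h,\delta_n(t)\big)\qquad\text{for all $W$ with }R_W(h)<\infty .
\]
\item[(b)] If $\ell_h\le B$, let $\mathcal Q$ be the set of laws $Q$ on $[K]\times[0,B]$ with $\KL(\widehat P_h\|Q)\le\delta_n(t)$. Then
\[
\inf_{Q\in\mathcal Q}R_W(Q)\le R_W(h)\le\sup_{Q\in\mathcal Q}R_W(Q)\qquad\text{for all }W.
\]
\end{enumerate}
\end{theorem}

The event does not depend on $W$, so the divergences, their radii and the way they are combined may all be chosen from the data. The interval in (b) does not involve $\pdata$.

\begin{remark}\label{rem:opt}
Suppose some estimator, using $n_0$ samples, has error at most $\epsilon$ with probability greater than $1-e^{-t}/4$ under every $Q$ with $\KL(Q\|P_h)\le t/n_0$. Proposition~\ref{prop:two} gives $\omega_W(P_h,t/n_0)\le2\epsilon$. If $n\ge4n_0$ and $t\ge\kappa_n$, then $\delta_n(t)\le t/n_0$, so $\widehat R_W(h)$ has error at most $2\epsilon$ with probability $1-2e^{-t}$. At such confidence levels, Theorem~\ref{thm:main} therefore matches every valid bound for every estimator up to these constants, at every distribution.
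\end{remark}

A dual representation makes the modulus explicit.

\begin{corollary}\label{cor:dual}
Let $\delta=\delta_n(t)$. Suppose that $R_W(Q)=\inf_{F\in\F}QF$ whenever $\KL(Q\|P_h)\le\delta$, where each $F\in\F$ takes values in an interval of length $G$ and has $\Var_{P_h}F\le\sigma^2$. On the event of Theorem~\ref{thm:main},
\[
|R_W(h)-\widehat R_W(h)|\le\min\Big\{G\sqrt{\delta/2},\ \ \sigma\sqrt{2\delta}+G\delta/3\Big\}.
\]
\end{corollary}

Under the assumptions of \eqref{eq:old}, we may take $\F$ to be the dual objectives indexed by the assumed compact set. The first bound is then
\[
\frac{G}{\sqrt{2n}}\Big(\sqrt t+\sqrt{\tfrac12\log(n+1)+3}\Big).
\]
Since those objectives are monotone in the loss, a bound in terms of $G$ alone also follows, with no logarithm, from the Dvoretzky--Kiefer--Wolfowitz inequality. In the bound in terms of $\sigma$ the logarithm is needed: the example proving Theorem~\ref{thm:exact}(a) attains that bound up to a factor $1+o(1)$ for fixed $t$.

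As in \citep{gupta}, a covering argument extends the theorem to a hypothesis class.

\begin{corollary}\label{cor:cover}
Suppose the losses $\{\ell_h:h\in H\}$ are bounded and contain an $\epsilon$-cover of size $\mathcal N$ in the supremum norm. With probability at least $1-2e^{-t}$, for all $h\in H$ and all $W$,
\[
|R_W(h)-\widehat R_W(h)|\le\omega_W\big(P_h,\delta_n(t+\log\mathcal N)\big)+4\epsilon .
\]
\end{corollary}

For example, the game-play algorithm of \citep{gupta} returns a uniform ensemble of $T$ members of a base class $H_0$. For finite $H_0$, the corollary applies with $\epsilon=0$ and $\log\mathcal N\le T\log|H_0|$.

\subsection{Lower Bounds}
The coefficient of $t$ in $\delta_n(t)$ cannot be lowered. For the average of a Bernoulli$(1/2)$ loss and $t=n\log2$, the gap equals $1/2$ with probability $2e^{-t}$, while the modulus is below $1/2$ at every radius below $t/n$. The next theorem shows that the coefficient of $\log n$ cannot be lowered either. Here $P$ is a law of (group, loss) pairs and $\widehat P$ is the empirical law of $n$ draws from it.

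\begin{theorem}[Exact constant]\label{thm:exact}
Fix $K\ge1$ and $\eta\in(0,1)$, and let $\delta=(1-\eta)\kappa_n/n$. For each large $n$ there are finitely many sets $W_i$, each given by a single constraint of the form \eqref{eq:convex}, with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $W=\bigcap_iW_i$. There is a law $P$ on $[K]\times[0,1]$ under which $R_W(P)-R_W(\widehat P)>\omega_W(P,\delta)$ with probability $1-o(1)$.
\item[(b)] For any estimators $\widetilde R_i$, there is a law $P$ on $[K]\times[0,1]$ under which, with probability at least $\frac12-o(1)$, we have $|\widetilde R_i-R_{W_i}(P)|>\omega_{W_i}(P,\delta)$ for some $i$.
\end{enumerate}
\end{theorem}

One might hope that an estimator designed for one known set, for instance by correcting its bias, avoids the term $\kappa_n$. In general it cannot.

\begin{theorem}[One set, any estimator]\label{thm:single}
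There is a universal constant $C$ such that, whenever $n\ge CK$, there is a set $W$ of the form \eqref{eq:convex} with the following property. For every estimator $\widetilde R$ there is a law $P$ on $[K]\times[0,1]$ under which, with probability at least $1/3$,
\[
|\widetilde R-R_W(P)|>\frac1{4000}\sqrt{\frac{\kappa_n}{s}}\ \omega_W(P,s/n)\qquad\text{for all }0<s\le\kappa_n .
\]
\end{theorem}

These two constructions use many constraints and unevenly spaced losses. For the empirical risk, $\lfloor\log_4n\rfloor$ constraints and evenly spaced losses already force the order $\log n$.

\begin{proposition}[Few constraints]\label{prop:few}
Let $K=1$, $m\ge1$ and $n\ge4^m$. There are a set $W$ with $m$ convex constraints and a law $P$ on $\{0,\frac1m,\dots,1\}$ such that, with probability at least $1/400$,
\[
R_W(P)-R_W(\widehat P)>\frac1{10\sqrt n}\ge\frac1{70}\sqrt{\frac ms}\ \omega_W(P,s/n)\qquad\text{for all }0<s\le m .
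\]
\end{proposition}

\section{Conclusion}
One event of high probability controls the generalization gap of every RAI risk built from weights and group labels. Relative to the two-point lower bound, its cost is a complexity term $\frac K2\log(n/K)$ to leading order, however many constraints are used and however they are combined. The empirical RAI risk attains the best possible constant for this simultaneous guarantee, and the order remains necessary when the set is known in advance.

\begin{thebibliography}{99}\small
\bibitem[Gupta et al.(2023)]{gupta} Y. Gupta, R. Zhai, A. Suggala and P. Ravikumar. Responsible AI (RAI) games and ensembles. \emph{NeurIPS}, 2023. arXiv:2310.18832.
\bibitem[Duchi and Namkoong(2021)]{dn} J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.} 49, 2021.
\bibitem[Levy et al.(2020)]{levy} D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
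\bibitem[Li(2026)]{li} Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
\bibitem[Aigner-Horev et al.(2026)]{arw} E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie--Read divergences. arXiv:2608.04686, 2026.
\bibitem[Leqi et al.(2022)]{leqi} L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. \emph{ICML}, 2022.
\bibitem[Prashanth and Bhat(2022)]{prashanth} Prashanth L.A. and S. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. \emph{JMLR} 23, 2022.
\bibitem[Snell et al.(2023)]{snell} J. Snell, T. Zollo, Z. Deng, T. Pitassi and R. Zemel. Quantile risk control: a flexible framework for bounding the probability of high-loss predictions. \emph{ICLR}, 2023.
\bibitem[Liang and Luo(2023)]{liang} H. Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. \emph{ICML}, 2023.
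\bibitem[Donoho and Liu(1991)]{donoho} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 1991.
\bibitem[Cai and Low(2015)]{cai} T. Cai and M. Low. A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 2015.
\bibitem[Compton and Valiant(2025)]{compton} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem[Owen(2001)]{owen} A. Owen. \emph{Empirical Likelihood}. Chapman and Hall, 2001.
\bibitem[Duchi et al.(2021)]{dgn} J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 2021.
\bibitem[Agrawal et al.(2021)]{akj} S. Agrawal, W. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021.
\bibitem[Grenander(1956)]{grenander} U. Grenander. On the theory of mortality measurement, II. \emph{Skand. Aktuarietidskr.} 39, 1956.
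\bibitem[Groeneboom and Pyke(1983)]{gp} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11, 1983.
\bibitem[Soloff et al.(2019)]{soloff} J. Soloff, A. Guntuboyina and J. Pitman. Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.} 13, 2019.
\bibitem[Wyner(1975)]{wyner} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem[Spitzer(1956)]{spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.
\bibitem[Abramson and Pitman(2011)]{ap} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. \emph{Combin. Probab. Comput.} 20, 2011.
\bibitem[Agrawal(2020)]{agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.
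\bibitem[Haldane(1937)]{haldane} J. B. S. Haldane. The exact value of the moments of the distribution of $\chi^2$, used as a test of goodness of fit, when expectations are small. \emph{Biometrika} 29, 1937.
\bibitem[Berend and Kontorovich(2013)]{bk} D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statist. Probab. Lett.} 83, 2013.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Limitations}
\begin{itemize}
\item The term $\kappa_n$ is necessary for some sets, but not for each set. For one common divergence fixed in advance and constant $t$, the distribution-free sample sizes in \citep{li} have no logarithm, whereas those deduced from Theorem~\ref{thm:main} have one. By Remark~\ref{rem:opt}, the difference disappears once $t\ge\kappa_n$.
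\item For one known set and an arbitrary estimator, we determine the worst-case order but not the constant. The constraints in all our lower bounds are piecewise linear.
\item The modulus can be infinite for heavy-tailed losses. The inequality $\widehat R_W(h)\ge R_W(Q^-)$ still applies in that case.
\item Overlapping groups must be replaced by their common refinement. Wasserstein balls are not covered.
\end{itemize}

\section{Background}
We use the following known results. Given numbers $x_1,\dots,x_N$, consider the greatest convex minorant of the points $(i,x_1+\dots+x_i)$, $0\le i\le N$. Its maximal linear pieces are its \emph{faces}. Each face has a length and an increment.

\begin{lemma}[Cycle representation \citep{spitzer,ap}]\label{lem:cycle}
Let $x_1,\dots,x_N$ be exchangeable, and suppose that almost surely no two distinct nonempty subsets of them have the same average. The multiset of (length, increment) pairs of the faces has the same law as $\{(|c|,\sum_{i\in c}x_i)\}_c$, where $c$ ranges over the cycles of an independent uniform permutation of $[N]$.
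\end{lemma}

The number of cycles has mean $H_N=\sum_{l\le N}1/l$ and variance at most $H_N$. For any weights $a_l$, the expectation of $\prod_ca_{|c|}$ is the coefficient of $x^N$ in the formal series $\exp(\sum_la_lx^l/l)$.

\begin{lemma}[Multinomial facts]\label{lem:multi}
Let $\hat\pi$ be the empirical law of $n$ draws from a law $\pi$ with $J$ atoms.
\begin{enumerate}
\item[(i)] $\E e^{sn\KL(\hat\pi\|\pi)}\le(1-s)^{-(J-1)}$ for $0\le s<1$ \citep{agrawal}.
\item[(ii)] Pearson's statistic $n\sum_j(\hat\pi_j-\pi_j)^2/\pi_j$ has mean $J-1$ and variance at most $2J+\sum_j1/(n\pi_j)$ \citep{haldane}.
\item[(iii)] If $1/n\le\pi_j\le1-1/n$, then $\E|\hat\pi_j-\pi_j|\ge\sqrt{\pi_j(1-\pi_j)/(2n)}$ \citep{bk}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Change of measure \citep{blm,tsybakov}]\label{lem:change}
Let $\KL(Q\|P)\le\delta$.
\begin{enumerate}
\item[(i)] If $|f-Pf|\le M$, then $|Qf-Pf|\le\sqrt{2\delta\,\Var_Pf}+M\delta/3$.
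\item[(ii)] The total variation distance between $P$ and $Q$ is at most $\sqrt{\delta/2}$.
\item[(iii)] $P^n(E)+Q^n(E^c)\ge e^{-n\delta}/2$ for every event $E$.
\end{enumerate}
\end{lemma}

\section{Generalization}\label{app:upper}
\subsection{Population Risk}
\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $(A,V,r)$ be feasible for $Q$. Draw $V'$ from its conditional law given $(A,V)$ in the coupling that witnesses $Q\preceq Q'$. Then $(A,V',r)$ is feasible for $Q'$, and $rV\le rV'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Apply Lemma~\ref{lem:change}(iii) to the event that the estimate is at least as close to $R_W(Q)$ as to $R_W(P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first treat one group with uniform losses. On $[0,1]$, the relation $\preceq$ is the usual stochastic order.

\begin{lemma}\label{lem:pivot}
Let $\mu$ be the uniform law on $[0,1]$ and $\hat\mu$ the empirical law of $n\ge1$ draws. There are laws $\nu,\tilde\nu$, determined by the sample, such that
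\[
\nu\preceq\hat\mu,\qquad\mu\preceq\tilde\nu,\qquad n\KL(\nu\|\mu)=n\KL(\hat\mu\|\tilde\nu)=:\Lambda_n,
\]
and, for $0<s<1$,
\[
\log\E e^{s\Lambda_n}\le\frac s{1-s}\Big(\frac12\log(1+n)+2\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Construction.} Write the order statistics as $U_{(i)}=S_i/S_{n+1}$, where $S_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. Let $C$ be the greatest convex minorant of $(i,S_i)_{0\le i\le n}$, with faces of lengths $l_j$ and increments $y_j>0$. The function $C$ is increasing, and $C/S_{n+1}$ is determined by the sample.

Let $\nu$ be the law of $C(nU)/S_{n+1}$, where $U\sim\mu$. Since $C(nU)\le S_{\lceil nU\rceil}$, we have $\nu\preceq\hat\mu$. For each face, $\nu$ spreads mass $l_j/n$ uniformly over an interval of length $y_j/S_{n+1}$.

Let $\tilde\nu$ put mass $(C(i)-C(i-1))/S_{n+1}$ at $U_{(i)}$, and the remaining mass $E_{n+1}/S_{n+1}$ at $1$. Its distribution function at $U_{(i)}$ is $C(i)/S_{n+1}\le U_{(i)}$, so $\mu\preceq\tilde\nu$. Each of the $l_j$ sample points of face $j$ receives mass $y_j/(l_jS_{n+1})$. Hence both divergences equal $\Lambda_n/n$, where
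\[
\Lambda_n=\sum_jl_j\log\frac{l_j}{y_j}+n\log\frac{S_{n+1}}n .
\]
Now $n\log(S_{n+1}/n)\le S_{n+1}-n=E_{n+1}+\sum_j(y_j-l_j)$, so
\begin{equation}\label{eq:faces}
\Lambda_n\le E_{n+1}+\sum_j\varphi(l_j,y_j),\qquad\varphi(l,y)=y-l+l\log(l/y)\ge0 .
\end{equation}

\textbf{One face.} Let $a_l=\E e^{s\varphi(l,S_l)}\ge1$ and $T(x)=\Gamma(x+1)e^xx^{-x}$. Integrating against the Gamma density gives
\[
a_l=\frac{e^{-sl}\,l^{sl}\,\Gamma((1-s)l)}{(1-s)^{(1-s)l}\,\Gamma(l)}=\frac{T((1-s)l)}{(1-s)\,T(l)} .
\]
The digamma function satisfies $(\log\Gamma)'(x+1)\ge\log(x+\frac12)$ for $x>0$. Indeed, the difference tends to $0$ at infinity, and it decreases under $x\mapsto x+1$ because $\frac1{x+1}\le\log\frac{x+3/2}{x+1/2}$. Therefore $(\log T)'(x)\ge\log(1+\frac1{2x})\ge\frac1{2x+1}$. Integrating over $[(1-s)l,l]$,
\[
\frac{T((1-s)l)}{T(l)}\le\sqrt{1-\frac{2sl}{2l+1}}\le1-\frac{sl}{2l+1},
\qquad\text{so}\qquad a_l-1\le\frac s{1-s}\cdot\frac{l+1}{2l+1}.
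\]

\textbf{All faces.} By Lemma~\ref{lem:cycle} and the independence of the $E_i$, the expectation of $\exp(s\sum_j\varphi(l_j,y_j))$ is the coefficient of $x^n$ in $\exp(\sum_la_lx^l/l)$. This equals the coefficient of $x^n$ in
\[
\frac1{1-x}\exp\Big(\sum_{l\le n}\frac{a_l-1}l\,x^l\Big).
\]
The exponential has nonnegative coefficients, so this is at most $\exp(\sum_{l\le n}(a_l-1)/l)$. Moreover,
\[
\sum_{l\le n}\frac{l+1}{l(2l+1)}=\frac{H_n}2+\sum_{l\le n}\frac1{2l(2l+1)}\le\frac12\log(1+n)+1 .
\]
Finally, $E_{n+1}$ is independent of the faces, and $\log\E e^{sE_{n+1}}=-\log(1-s)\le s/(1-s)$. With \eqref{eq:faces}, this proves the lemma.
\end{proof}

We now prove the theorem. Let $\pi$ be the law of the group label, and let $q_k$ be the quantile function of the loss in group $k$. Set $q_k(0)=0$, and for part (b) set $q_k(1)=B$. By the randomized quantile transform, the sampled (group, loss) pairs can be written as $(A_i,q_{A_i}(U_i))$, with $(A_i,U_i)$ i.i.d.\ from $\pi\otimes\mu$.

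Let $n_k$ be the size of group $k$ and $\hat\pi_k=n_k/n$. Apply Lemma~\ref{lem:pivot} in each nonempty group to obtain $\nu_k$, $\tilde\nu_k$ and $\Lambda^{(k)}$. In an empty group, let $\Lambda^{(k)}=0$, $\nu_k=\mu$, and let $\tilde\nu_k$ be the point mass at $1$. Put
\[
\Lambda=n\KL(\hat\pi\|\pi)+\sum_k\Lambda^{(k)} .
\]
Let $Q^-$, and for part (b) $\widetilde Q^+$, be the images under $(k,u)\mapsto(k,q_k(u))$ of the laws $\hat\pi_k\,\nu_k(du)$ and $\pi_k\,\tilde\nu_k(du)$, respectively. Each $q_k$ is nondecreasing, so $Q^-\preceq\widehat P_h$ and $P_h\preceq\widetilde Q^+$. The chain rule and data processing give
\[
\KL(Q^-\|P_h)\le\Lambda/n,\qquad\KL(\widehat P_h\|\widetilde Q^+)\le\Lambda/n .
\]

Given the labels, the $\Lambda^{(k)}$ are independent, and $\sum_k\log(1+n_k)\le K\log(1+n/K)$ by concavity. Lemmas~\ref{lem:pivot} and~\ref{lem:multi}(i) thus give $\log\E e^{s\Lambda}\le\kappa_ns/(1-s)$. Take $x=n\delta_n(t)$ and $s=1-\sqrt{\kappa_n/x}$. By Markov's inequality,
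\[
\P(\Lambda>x)\le\exp\Big(\frac{\kappa_ns}{1-s}-sx\Big)=e^{-(\sqrt x-\sqrt{\kappa_n})^2}=e^{-t}.
\]
On the event $\Lambda\le x$, Proposition~\ref{prop:mono} gives the lower inequality in (a) and the upper inequality in (b), for every $W$. Applying Lemma~\ref{lem:pivot} to $1-U_i$ and reflecting back reverses both orders. This gives the other two inequalities outside a second event of probability at most $e^{-t}$. The conclusions depend only on the original sample, so the auxiliary randomization does not affect the statement. \qed

\subsection{Proof of Corollary~\ref{cor:dual}}
For $Q$ in the KL ball, $|R_W(Q)-R_W(P_h)|\le\sup_{F\in\F}|QF-P_hF|$. Apply parts (i) and (ii) of Lemma~\ref{lem:change}. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}
Apply Theorem~\ref{thm:main} with $t+\log\mathcal N$ to each member $h'$ of the cover, and take a union bound. Suppose $\|\ell_h-\ell_{h'}\|_\infty\le\epsilon$. Since $\E r=1$, the RAI risks of $h$ and $h'$ differ by at most $\epsilon$ under every distribution on $\mathcal Z$. Their gaps therefore differ by at most $2\epsilon$. Any $Q\ll P_{h'}$ lifts to a distribution on $\mathcal Z$ with the same divergence from $\pdata$. The law of $(A,\ell_h)$ under this lift has no larger divergence from $P_h$. Hence $\omega_W(P_{h'},\delta)\le\omega_W(P_h,\delta)+2\epsilon$. \qed

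\section{Lower Bounds}\label{app:lower}
\subsection{Realizing a Minimum of Expectations}
We work with cells $(k,j)\in[K]\times[N]$, $N\ge2$, and call $j$ the \emph{level}. The loss will be a strictly increasing function of the level, so laws on cells can be identified with laws of (group, loss) pairs.

\begin{lemma}\label{lem:realize}
Let $\alpha,\beta>0$. Let $f_1,\dots,f_m$ be functions on $[K]\times[N]$ that are strictly increasing in the level, with $f_i(k,2)-f_i(k,1)\ge\beta$ and $f_i(k,N)\ge\alpha\beta/2$ for all $i,k$. There are loss values in $[0,1]$, $m$ constraints of the form \eqref{eq:convex}, and numbers $a\in\real$, $b>0$ with the following property. For each nonempty $I\subseteq[m]$, the set $W_I$ defined by the constraints in $I$ satisfies
\begin{equation}\label{eq:realize}
R_{W_I}(Q)=a+b\min_{i\in I}Qf_i
\end{equation}
for every law $Q$ on the cells with $Q(j=1)\ge\alpha$, $Q(j=N)>0$ and $|\min_{i\in I}Qf_i|\le\alpha\beta/4$.
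\end{lemma}

\begin{proof}
Choose $0<\gamma\le\alpha\beta/4$ and $M$ so that all increments $f_i(k,j+1)-f_i(k,j)$ lie in $[\gamma,M]$. Let $\epsilon=\gamma/(2M)\le1/2$. Put $x_j=-\epsilon^{j-1}$ for $j<N$ and $x_N=0$, and give level $j$ the loss $1+x_j$. Define
\[
F_i=b(f_i-\alpha\beta/2),\qquad g_i(k,u)=\max_j\{ux_j-F_i(k,j)\},\qquad c_i=0 .
\]
For fixed $i,k$ and $j<N$, let $s_j=(F_i(k,j+1)-F_i(k,j))/(x_{j+1}-x_j)$. Since $|x_j|/2\le x_{j+1}-x_j\le|x_j|$, we have $b\gamma/|x_j|\le s_j\le2bM/|x_j|$ and $s_1\ge b\beta$. By the choice of $\epsilon$,
\[
s_{j-1}\le b\gamma/|x_j|\le s_j\qquad(1<j<N).
\]
So the slopes are nondecreasing, and level $j$ attains the maximum in $g_i(k,u)$ whenever $s_{j-1}\le u\le s_j$, with $s_0=-\infty$ and $s_N=\infty$. Take $b$ so small that $s_{N-1}\le1$ for all $i,k$. Then $g_i(k,1)=-F_i(k,N)\le0$, as \eqref{eq:convex} requires.

Since $ux_j\le g_i(k,u)+F_i(k,j)$, every feasible $r$ has $\E[rx]\le\min_{i\in I}QF_i$. To attain this value, let $r$ depend only on the level. Take $r_1=b\theta$ with $\theta\in[0,\beta]$, take $r_j=b\gamma/|x_j|$ for $1<j<N$, and choose $r_N$ so that $Qr=1$. The other weights are at most $1$, so $r_N\ge1$. Thus $g_i(k,r_j)=r_jx_j-F_i(k,j)$ for all $i,k,j$, and
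\[
\E g_i(A,r)=\E[rx]-QF_i .
\]
If $\E[rx]=\min_{i\in I}QF_i$, then $r$ is feasible and optimal. This equation reads
\[
\theta\,Q(j=1)=\alpha\beta/2-\min_{i\in I}Qf_i-\gamma\,Q(1<j<N).
\]
The right side lies in $[0,3\alpha\beta/4]$, so there is a solution $\theta\in[0,\beta]$. This proves \eqref{eq:realize} with $a=1-b\alpha\beta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Set
\[
N=\lfloor n/\log^{10}n\rfloor,\qquad D=KN,\qquad\lambda=n/D,\qquad\rho=\sqrt{K\log n/n}.
\]
Then $\log N\sim\log n$, $\sqrt{2\delta}\sim\sqrt{1-\eta}\,\rho$ and $D\rho^2\to0$. Let $P_0$ be uniform on the $D$ cells. Let $\F_0$ be the compact set of functions $f$ that are nondecreasing in the level, sum to zero in each group, and have $P_0f^2\le1$. Write $\langle f,x\rangle=\sum_zf(z)x_z$, the sum being over cells.

\begin{lemma}\label{lem:iso}
We have $\sup_{f\in\F_0}\langle f,x\rangle=(1+o_{\P}(1))\sqrt{DvK\log n}$ in each of the following cases:
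\begin{enumerate}
\item[(i)] the $x_z$ are i.i.d.\ with mean $0$, variance $v$ and fourth moment $O(v^2)$;
\item[(ii)] $x_z=\lambda-n\widehat P(z)$ for a sample from $P_0$, and $v=\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The supremum is $\sqrt D$ times the Euclidean norm of the projection of $x$ onto the cone generated by $\F_0$. In each group, this projection is the isotonic regression of $x$ minus the group mean. The isotonic regression consists of the slopes of the convex minorant. The squared norm is therefore
\[
\sum_{\text{faces in all groups}}\frac{(\text{increment})^2}{\text{length}}-\sum_k\frac1N\Big(\sum_jx_{kj}\Big)^2 .
\]
The second term has mean at most $Kv$. By Lemma~\ref{lem:cycle}, applied given the unordered values in each group, the first term has the law of $\sum_c(\sum_{z\in c}x_z)^2/|c|$. Here $c$ ranges over the cycles of $K$ independent uniform permutations. Ties cause no difficulty: both expressions are continuous in $x$, so we can add independent Gaussian noise and let its variance tend to zero.

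Condition on the cycles, and let $J$ be their number. In case (i), the $J$ terms are independent, each with mean $v$ and variance $O(v^2)$. In case (ii), the sum is $v$ times Pearson's statistic for $J$ classes, each of expected count at least $\lambda\ge1$. By Lemma~\ref{lem:multi}(ii), it has mean $v(J-1)$ and variance at most $3v^2J$. Since $J=(1+o_{\P}(1))K\log n$, Chebyshev's inequality completes the proof.
\end{proof}

\paragraph{The sets.} Let $\beta=\sqrt N/\log n$, $\alpha=1/(2N)$ and
\[
u(k,j)=\beta\big(\I[j=N]-\I[j=1]\big)+(2j-N-1)/N^2 .
\]
Then $P_0u=0$ and $P_0u^2=o(1)$. Take a finite $(1/n)$-net of $\F_0$ in the supremum norm, and add $u$ to each member to obtain $f_1,\dots,f_m$. These functions satisfy the hypotheses of Lemma~\ref{lem:realize}. They also have $P_0f_i=0$, $P_0f_i^2\le1+o(1)$ and $\|f_i\|_\infty\le2\sqrt D$. Let $W_i=W_{\{i\}}$ be the resulting sets, and note that $\alpha\beta/4\ge\log^4n/(8\sqrt n)$.

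Call a law $P$ \emph{regular} if $\max_z|DP(z)-1|\le1/\log n$ and $\max_i|Pf_i|\le\log^2n/\sqrt n$. Let $P$ be regular and $\KL(Q\|P)\le\delta'=O(\rho^2)$. Since $D\delta'\to0$, Lemma~\ref{lem:change}(i) gives, uniformly in $z$ and $i$,
\[
|Q(z)-P(z)|=o(1/D),\qquad|Qf_i-Pf_i|\le(1+o(1))\sqrt{2\delta'} .
\]
So \eqref{eq:realize} holds for all such $Q$. Taking $\delta'=\delta$, for every nonempty $I$ and every regular $P$,
\begin{equation}\label{eq:modulus}
\omega_{W_I}(P,\delta)\le\big(\sqrt{1-\eta}+o(1)\big)\,b\rho .
\end{equation}

\paragraph{Part (a).} Take $P=P_0$, so that $R_W(P)=a$. Lemma~\ref{lem:iso}(ii) and $\widehat Pu=o_{\P}(n^{-1/2})$ give $\min_i\widehat Pf_i=-(1+o_{\P}(1))\rho$. The bottom and top levels each have expected count $n/N\to\infty$. Hence \eqref{eq:realize} applies to $\widehat P$ with probability $1-o(1)$, and
\[
R_W(P)-R_W(\widehat P)=(1+o_{\P}(1))\,b\rho .
\]
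Comparing with \eqref{eq:modulus} proves (a).

\paragraph{Part (b).} We construct two laws that have the same posterior distribution given the data, but lie on opposite sides of it. Let $M=\log n$ and $\lambda'=(1+1/M)\lambda$. Independently for each cell $z$, draw $\xi_z$ from the Gamma law with shape $\lambda'/M$ and scale $M$. Given $\xi_z$, draw a count $X_z$ from the Poisson law with mean $\xi_z$. Given $X_z$, the variable $\xi_z$ is Gamma with shape $\lambda'/M+X_z$ and scale $M/(M+1)$. If $\xi_z$ is the $p$-quantile of this posterior law, let $\xi'_z$ be its $(1-p)$-quantile. Then $(\xi,X)$ and $(\xi',X)$ have the same distribution. Let $\Sigma=\sum_z\xi_z$, $\Sigma'=\sum_z\xi'_z$, $P=\xi/\Sigma$ and $P'=\xi'/\Sigma'$.

The prior shape is of order $\log^9n$. By a Chernoff bound and a union bound, with probability $1-o(1)$ all $\xi_z$ and $\xi'_z$ lie within $(1\pm M^{-2})\lambda'$. It follows that $\Sigma\sim n$, that $\Sigma'/\Sigma=1+O(M^{-2})$, and that $\sum_zX_z\ge n$ with probability $1-o(1)$. Apply Lemma~\ref{lem:iso}(i) to $\pm(\xi-\lambda')$, where $v=M\lambda'$, and Chebyshev's inequality to $\langle u,\xi\rangle$. This gives $\max_i|Pf_i|=O_{\P}(M/\sqrt n)$, and likewise for $P'$. So both laws are regular with probability $1-o(1)$.

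As the shape tends to infinity, the standardized Gamma law converges to the standard normal law, with bounded fourth moment. Its quantile function therefore converges in $L_2(0,1)$ to the normal quantile function, which is antisymmetric about $1/2$. The posterior shape is at least $\lambda'/M\to\infty$, and has mean $(1+o(1))\lambda$ and second moment $O(\lambda^2)$. Consequently the differences $\xi_z-\xi'_z$ are i.i.d.\ with mean $0$, variance $(4+o(1))\lambda$ and fourth moment $O(\lambda^2)$. We have
\[
Pf_i-P'f_i=\frac{\langle f_i,\xi-\xi'\rangle}{\Sigma}+\Big(\frac{\Sigma'}\Sigma-1\Big)P'f_i .
\]
The last term, the contribution of $u$, and the error from the net are all $o_{\P}(\rho)$, uniformly in $i$. Lemma~\ref{lem:iso}(i) now gives $\max_i(Pf_i-P'f_i)=(2+o_{\P}(1))\rho$. By \eqref{eq:realize} and \eqref{eq:modulus}, with probability $1-o(1)$ there is an $i$ such that
\begin{equation}\label{eq:apart}
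R_{W_i}(P)-R_{W_i}(P')>\omega_{W_i}(P,\delta)+\omega_{W_i}(P',\delta).
\end{equation}

When $\sum_zX_z\ge n$, list $X_z$ copies of each cell in uniformly random order and give the first $n$ entries to the estimators. Say that they \emph{fail for} a law if some estimate differs from the corresponding risk of that law by more than its modulus. On the event \eqref{eq:apart}, they fail for $P$ or for $P'$. These two failures have the same probability, which is therefore at least $\frac12-o(1)$. Given $\xi$ and $\sum_zX_z\ge n$, the $n$ entries are i.i.d.\ from $P$. Hence some fixed $P$ has failure probability at least $\frac12-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}
Let $\nu=n/K$, $J=\lfloor\frac12\log_2\nu\rfloor$, $d=KJ$ and $\epsilon=1/50$. All estimates below hold once $\nu$ exceeds a universal constant, and $o(1)$ refers to $\nu\to\infty$, uniformly in $K$. In particular, $d\ge\kappa_n$.

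\paragraph{The laws.} There are $N=J+1$ levels, and the groups are equally likely. For $\sigma\in\{-1,1\}^{K\times J}$ or $\sigma=0$, define $P_\sigma$ by
\[
P_\sigma(\text{level}>j\mid A=k)=2^{-j}+\epsilon\sigma_{kj}2^{-j/2}/\sqrt\nu\qquad(1\le j\le J).
\]
A cell with conditional mass $p\ge2^{-J}\ge\nu^{-1/2}$ under $P_0$ has that mass changed by at most $3\epsilon\sqrt{p/\nu}$. Hence $P_\sigma/P_0=1+o(1)$ on every cell, and
\[
n\chi^2(P_\sigma\|P_0)\le9\epsilon^2K(J+1)\le18\epsilon^2d .
\]

\paragraph{The set.} For $\tau\in\{-1,1\}^{K\times J}$, put
\[
f_\tau(k,l)=\sum_{j=1}^J(2-\tau_{kj})\,2^{j/2}\big(\I[l>j]-2^{-j}\big),
\qquad\text{so that}\qquad
P_\sigma f_\tau=\frac{\epsilon\,(2\langle\mathbf1,\sigma\rangle-\langle\tau,\sigma\rangle)}{K\sqrt\nu}.
\]
These functions satisfy the hypotheses of Lemma~\ref{lem:realize} with $\beta=1$ and $\alpha=1/4$. Let $W$ be the set obtained from a list $\tau^1,\dots,\tau^m$, with $m=\lceil e^{d/100}\rceil$, to be chosen below.

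We have $\|f_\tau\|_\infty\le11\cdot2^{J/2}$ and $P_0f_\tau^2\le9\sum_{i,j}2^{-|i-j|/2}\le54J$, so $\Var_{P_\sigma}f_\tau\le108J$. If $\KL(Q\|P_\sigma)\le\delta\le J/\nu$, then Lemma~\ref{lem:change}(i) gives
\[
|Qf_\tau-P_\sigma f_\tau|\le\sqrt{216J\delta}+\tfrac{22}3\,2^{J/2}\delta\le16\sqrt{J\delta}.
\]
In particular $|Qf_\tau|\le19J/\sqrt\nu\le1/16$. Since $\delta=o(2^{-J})$, the same lemma shows that $Q$ gives the bottom level mass at least $1/4$ and the top level positive mass. So \eqref{eq:realize} holds for all these $Q$, and
\begin{equation}\label{eq:mod2}
\omega_W(P_\sigma,s/n)\le16\,b\sqrt{Js/n}\qquad(0<s\le d).
\end{equation}

\paragraph{Two priors.} Let $\Pi_0$ be uniform on the cube and $\Pi_1$ uniform on the list. Let $\bar P_0,\bar P_1$ be the corresponding mixtures of the laws $P_\sigma^n$. Draw the list i.i.d.\ from $\Pi_0$. Summing over samples $y$ and using the Cauchy--Schwarz inequality,
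\[
\E\sum_y|\bar P_1(y)-\bar P_0(y)|\le\sum_y\sqrt{\frac{\E_\sigma P^n_\sigma(y)^2}m}
\le\sqrt{\frac1m\,\E_\sigma\sum_y\frac{P^n_\sigma(y)^2}{P_0^n(y)}}\le\sqrt{\frac{e^{18\epsilon^2d}}m}=o(1).
\]
By Hoeffding's inequality, $\Pi_0(|\langle\mathbf1,\sigma\rangle|>d/16)=o(1)$. We can therefore fix a list for which both the total variation distance between $\bar P_0$ and $\bar P_1$ and the probability $\Pi_1(|\langle\mathbf1,\sigma\rangle|>d/16)$ are $o(1)$.

Let $\Phi(\sigma)=2\langle\mathbf1,\sigma\rangle-\max_i\langle\tau^i,\sigma\rangle$, so that $R_W(P_\sigma)=a+b\epsilon\Phi(\sigma)/(K\sqrt\nu)$. Under $\Pi_0$, the maximum exceeds $d/4$ with probability at most $me^{-d/32}=o(1)$. So $\Phi\ge-3d/8$ with probability $1-o(1)$. Under $\Pi_1$, the maximum equals $d$, so $\Phi\le-7d/8$ with probability $1-o(1)$.

Compare an estimator with the risk value corresponding to $\Phi=-5d/8$. Under one of the two mixtures, it falls on the wrong side with probability at least $\frac12-o(1)$. Thus, for some $\sigma$, with probability at least $1/3$ under $P_\sigma$,
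\[
|\widetilde R-R_W(P_\sigma)|\ge\frac{b\epsilon d}{4K\sqrt\nu}=\frac1{3200}\sqrt{\frac ds}\cdot16\,b\sqrt{\frac{Js}n}\qquad\text{for all }s>0 .
\]
The theorem follows from \eqref{eq:mod2} and $d\ge\kappa_n$. \qed

\subsection{Proof of Proposition~\ref{prop:few}}
Let $P(V\ge j/m)=p_j=4^{-j}$ for $1\le j\le m$. Let $\psi$ be the piecewise linear function through $(0,0)$, the points $(p_j,2^{1-j})$, and $(1,1)$. Its slopes are $2^{m+1}$ on $[0,p_m]$, $\frac432^j$ on $[p_{j+1},p_j]$, and $0$ on $[p_1,1]$. So $\psi$ is concave, and its slope drops by at least $\frac232^j$ at $p_j$. Write its $m$ nonconstant pieces as $v_ip+c_i$, where $v_i>1$ and $c_i\ge0$. Define $W$ by the constraints $\E(r-v_i)_+\le c_i$.

For a law $Q$ on $\{0,\frac1m,\dots,1\}$, let $q_j=Q(V\ge j/m)$. Every feasible $r$ has $\E[r\,\I[V\ge j/m]]\le\min\{1,\min_i(v_iq_j+c_i)\}=\psi(q_j)$. Equality holds for all $j$ when $r=\psi'(U)$, where $U$ is uniform and coupled so that $\{V\ge j/m\}=\{U\le q_j\}$. This $r$ is feasible, since $\E(r-v_i)_+=\max_p(\psi(p)-v_ip)=c_i$. Thus
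\[
R_W(Q)=\frac1m\sum_{j=1}^m\psi(q_j).
\]

By concavity and monotonicity, $|\psi(q)-\psi(p_j)|\le2^{j+1}|q-p_j|$. Hence $|R_W(Q)-R_W(P)|\le\frac2m(Qf-Pf)$ for $f=\sum_j\pm2^j\,\I[V\ge j/m]$ with suitable signs. Any such $f$ has $Pf^2\le\sum_{i,j}2^{-|i-j|}\le3m$ and oscillation at most $2^{m+1}$. For $\delta=s/n\le m4^{-m}$ we have $2^m\delta\le\sqrt{m\delta}$, so Lemma~\ref{lem:change}(i) gives $\omega_W(P,s/n)\le7\sqrt{s/(mn)}$. This is the second inequality of the proposition.

For the first, let $\Delta=R_W(P)-R_W(\widehat P)$, and let $\hat p_j$ be the empirical tail probabilities. If $\bar v_j$ is the average of the two slopes at $p_j$, then $\psi(q)\le\psi(p_j)+\bar v_j(q-p_j)-\frac132^j|q-p_j|$. Lemma~\ref{lem:multi}(iii) and Minkowski's inequality give
\[
\E\Delta\ge\frac1m\sum_j\frac{2^j}3\,\E|\hat p_j-p_j|\ge\frac1{5\sqrt n},
\qquad
(\E\Delta^2)^{1/2}\le\frac1m\sum_j2^{j+1}\sqrt{\frac{p_j}n}=\frac2{\sqrt n}.
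\]
By the Cauchy--Schwarz inequality, $\E\Delta\le\frac1{10\sqrt n}+\frac2{\sqrt n}\,\P\big(\Delta>\frac1{10\sqrt n}\big)^{1/2}$. The last probability is therefore at least $1/400$. \qed

\end{document}
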